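# An exponential lower bound for uncoupled approximation methods for Hammerstein equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard explicit methods for the Hammerstein equation $u+KFu=0$ with monotone maps $K$ and $F$ run two coupled sequences and evaluate the two maps separately. We ask what is lost when only the composition $KF$ can be evaluated. We consider nonlinear maps $K,F$ on $\mathbb R^d$ which are gradients of convex functions and have Lipschitz constant at most $L$. For $L=2^{126d^2}$, every deterministic or randomized algorithm needs, in the worst case, at least $2^{d-1}$ evaluations of $KF$ to locate a solution in the unit ball within $1/20$. In contrast, $O(d^3)$ separate evaluations suffice. In a fixed dimension $d\ge2$ and for accuracy $1/L$, the corresponding bounds are $c_d(\log L/\log\log L)^d$ and $O(d\log L)$. The lower bounds persist when both maps are strongly monotone. They also persist when $K$ is the projection onto the unit ball of the $\ell^1$ norm.

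*Key words and phrases.* Hammerstein equations, monotone maps, oracle complexity, lower bounds.

*2020 Mathematics Subject Classification.* Primary: 47H30, 47J25. Secondary: 47H05, 68Q17, 90C25.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A map $T:\mathcal H\to\mathcal H$ is *$\mu$-strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$, and *monotone* if this holds with $\mu=0$. We call $T$ a *potential map* if it is the gradient of a convex function. Potential maps are monotone.

A Hammerstein integral equation
$$u(x)+\int_\Omega k(x,y)\,g(y,u(y))\,dy=0$$
involves a superposition operator $F$ followed by an integral operator $K$. Its abstract form is
$$u+KFu=0,\tag{1.1}$$
where both maps are allowed to be nonlinear. For the existence theory with monotone maps, see [5].

The composition of two monotone maps need not be monotone. Chidume and Zegeye [7] avoided this difficulty by passing to the monotone map
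$$A(u,v)=(Fu-v,\ Kv+u)\tag{1.2}$$
on $\mathcal H\times\mathcal H$. Its zeros are the pairs $(u^*,Fu^*)$, where $u^*$ solves (1.1). Ofoedu and Onyi [17] proved strong convergence of an explicit scheme based on $A$ for Lipschitz monotone maps. Inertial versions were studied by Bello, Omojola and Yahaya [4] and by Nnakwe, Izuchukwu and Ifebude [16]. The Mann-type algorithm of [16] is
$$\begin{cases}y_n=u_n+\beta_n(u_n-u_{n-1}),\qquad z_n=v_n+\beta_n(v_n-v_{n-1}),\\ u_{n+1}=(1-\xi_n\theta_n)y_n-\xi_n(Fy_n-z_n),\\ v_{n+1}=(1-\xi_n\theta_n)z_n-\xi_n(Kz_n+y_n).\end{cases}\tag{1.3}$$
A recent splitting approach to compositions of monotone maps is given in [18].

**Remark 1.1.** Equation (1.1) depends only on the map $KF$. Algorithm (1.3) needs more than this map. It uses the intermediate vector $Fy_n$, and it applies $K$ at a different point $z_n$. The ordinary Mann iteration for $-KF$, its inertial variants, and secant or finite-difference Newton methods for (1.1) use only values of $KF$.

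This suggests the following question. *Is separate access to $K$ and $F$ only a convenience for convergence proofs, or is it needed to solve (1.1) efficiently?*

For affine maps on $\mathbb R^d$, the composition is determined by $d+1$ of its values. We show that for nonlinear maps the loss can be exponential in $d$, even when both maps are strongly monotone, Lipschitz and potential. Theorem 3.1 gives a lower bound for all algorithms that evaluate only $KF$, with no assumption of continuity or of a linear update rule. Theorem 3.2 gives a polynomial upper bound under separate access. The Lipschitz constant in our exponential example is $2^{126d^2}$, and Remark 3.1 shows that it must be at least exponential in $d$.

To our knowledge, this separation has not been considered before. The closest lower bounds are of two kinds.

- Hirsch, Papadimitriou and Vavasis [11] proved exponential bounds for fixed points of general Lipschitz maps, where no convex structure is available. Additional structure can remove this difficulty: contractions in the maximum norm need only polynomially many evaluations [6].
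- Lower bounds for conditional gradient methods [9, 13] and Bregman methods [8] concern convex problems built from two maps. There the algorithm has access to each map, and the dimension of the hard example grows with the number of steps. They give no bound that is exponential in the dimension.

Our proof draws on three known ideas. Making each coordinate undo the work done on later ones goes back to Klee and Minty [12]. Hiding coordinates behind a maximum is a device of Nemirovski and Yudin [15]. Comparing a real run with a simulation that agrees with it until an unlikely event occurs is standard in cryptography [3]. Theorem 3.2 applies the classical centre of gravity method (see [14, 15]) and is included for comparison.

## 2. Preliminaries

From now on $\|\cdot\|$ is the Euclidean norm, $\mathbb B=\{u\in\mathbb R^d:\|u\|_1\le1\}$, and $P_{\mathbb B}$ is the Euclidean projection onto $\mathbb B$. This projection is a $1$-Lipschitz potential map.

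**Definition 2.1.** For $L\ge2$, let $\mathcal C(d,L)$ be the class of pairs $(F,K)$ of $L$-Lipschitz potential maps on $\mathbb R^d$ for which (1.1) has a solution $u^*$ with $\|u^*\|\le1$ and $\|Fu^*\|\le L$.

**Definition 2.2.** An *uncoupled algorithm* chooses points $u\in\mathbb R^d$, called *queries*, one after another. It receives the exact vector $KFu$ for each query and finally returns a point $\hat u$. Each choice is an arbitrary measurable function of the earlier answers and of an independent random input. A *coupled algorithm* may instead request, at each step, a value of $F$ or of $K$ at any point. In both cases only evaluations are counted.

**Lemma 2.1** ([2, Chapter 18]). *Let $T=\nabla\varphi$ be an $L$-Lipschitz potential map. Then, for all $u,v$,*
$$\varphi(u)\ge\varphi(v)+\langle Tv,u-v\rangle+\frac{\|Tu-Tv\|^2}{2L},\qquad \langle Tu-Tv,u-v\rangle\ge\frac{\|Tu-Tv\|^2}{L}.$$
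*If $T$ is also $1$-strongly monotone, then $T^{-1}$ is a $1$-Lipschitz, $(1/L)$-strongly monotone potential map.*

**Lemma 2.2** ([10]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 2.3.** *If $(F,K)\in\mathcal C(d,L)$, then $\|u-u^*\|\le L\|u+KFu\|$ for all $u$. In particular, the solution is unique.*

*Proof.* Put $p=Fu-Fu^*$, $q=KFu-KFu^*$ and $b=u+KFu=(u-u^*)+q$. Lemma 2.1 gives
$$\langle p,b\rangle\ge(\|p\|^2+\|q\|^2)/L\ge2\|p\|\|q\|/L.$$
Since $p=0$ implies $q=0$, we get $\|q\|\le L\|b\|/2$. Thus $\|u-u^*\|\le(1+L/2)\|b\|\le L\|b\|$. □

**Lemma 2.4.** *Let $v\in\mathbb R^d$, and suppose that $|v_j|+1\le|v_i|$ for some index $i$ and all $j$ in a set $J$. Then $P_{\mathbb B}v$ does not change when the coordinates in $J$ are replaced by zero.*

*Proof.* The projection has coordinates $\operatorname{sgn}(v_l)(|v_l|-\theta)_+$, where $\theta$ is the least nonnegative number with $\sum_l(|v_l|-\theta)_+\le1$. For either vector, this inequality forces $\theta\ge|v_i|-1$. For such $\theta$, the coordinates in $J$ contribute zero. □

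## 3. Main Results

Fix integers $d\ge2$ and $m\ge1$. In Theorem 3.1 and its proof we use the parameters
$$L=(m+1)^{126md^2},\qquad N=(m+1)^d,\qquad R=2N,\qquad M=2^{d+8}dN,$$
$$\Lambda=M^{m+2},\qquad\delta=M^{-m-3},\qquad\ell_j=(\delta/8)^{j-1}\quad(1\le j\le d).$$
Since $2\Lambda\delta=2/M$ and $M\le(m+1)^{7d}$, they satisfy
$$152\,dR^2M^m\le\Lambda,\qquad m\sum_{k\ge1}(2\Lambda\delta)^k\le\frac18,\qquad M^{18md}\le L.\tag{3.1}$$

**Theorem 3.1.** *There is a probability distribution on $\mathcal C(d,L)$ under which every uncoupled algorithm has the following properties.*

(i) *If it makes fewer than $(m+1)^{d-1}$ queries, then $\mathbb P(\|\hat u-u^*\|\le1/20)\le1/4$.*

(ii) *If it makes fewer than $m(m+1)^{d-1}$ queries, then $\mathbb P(\|\hat u-u^*\|\le1/L)\le1/4$.*

*The distribution can be chosen so that $F$ is always $1$-strongly monotone and $K=P_{\mathbb B}$. It can also be chosen so that $F$ is always $1$-strongly monotone and $K$ is always $(1/L)$-strongly monotone.*

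The idea is as follows. Each coordinate, or *level*, has a hidden target which is found in $m$ *stages*. The projection shows a level only when all later levels are on target. Completing a stage gives all later levels new targets. This change passes through $R$ independent intermediate positions, so an algorithm cannot afford to follow it in small steps. Rapidly decreasing weights make the construction convex.

*Proof.* We proceed in seven steps.

**Step 1. Construction of the maps.** We use three functions of class $C^2$ on $\mathbb R$.

- Let $\omega(t)=1-10|t|^3+15t^4-6|t|^5$ for $|t|\le1$, and $\omega(t)=0$ otherwise. Its integer translates form a partition of unity. Moreover, $|\omega'|\le2$, $|\omega''|\le6$, and $\omega\ge1/2$ on $[-1/2,1/2]$.
- Let $\chi(z)=R\,\omega((2|z|-1)_+)$. Then $\chi=R$ for $|z|\le1/2$ and $\chi=0$ for $|z|\ge1$. Also $|\chi'|\le4R$ and $|\chi''|\le24R$, and both derivatives vanish unless $1/2<|z|<1$.
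- Let $\rho(0)=\rho'(0)=0$ and $\rho''(z)=(1-|z|/2)_+$. Then $|\rho'|\le1$, $\rho'(1/2)=7/16$, and $\rho'(z)=\operatorname{sgn}z$ for $|z|\ge2$. Also $\max\{0,|z|-1\}\le\rho(z)\le z^2/2$.

For $1\le j\le d$, $1\le r\le m$ and $\mathbf n\in\{0,\dots,mR\}^{j-1}$, let $s_{j,r}(\mathbf n)$ be independent and uniformly distributed on $[-1/4,1/4]$. We call these numbers *secrets*. Put
$$\phi_{j,r}(t_1,\dots,t_{j-1})=\sum_{\mathbf n}s_{j,r}(\mathbf n)\prod_{i<j}\omega(t_i-n_i).$$
For $j=1$ this is a single secret $s_{1,r}$. At most two translates of $\omega$ are nonzero at any point, so
$$|\phi_{j,r}|\le\tfrac14,\qquad|\partial_i\phi_{j,r}|\le1,\qquad|\partial_i\partial_l\phi_{j,r}|\le4.\tag{3.2}$$
The value and the first derivatives of $\phi_{j,r}$ at $t_{<j}=(t_1,\dots,t_{j-1})$ involve only the secrets indexed by
$$V(t_{<j})=\{\mathbf n:\ |n_i-t_i|<1\text{ for all }i<j\}.$$

Given $u\in\mathbb R^d$, put $x_j=u_j/\ell_j$. Define, successively for $j=1,\dots,d$,
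$$z_{j,0}=x_j,\qquad z_{j,r}=M\big(z_{j,r-1}-\phi_{j,r}(t_{<j})\big),\qquad t_j=\sum_{r=1}^m\chi(z_{j,r})\in[0,mR].$$
Explicitly,
$$z_{j,r}=M^rx_j-\sum_{k=1}^rM^{r-k+1}\phi_{j,k}(t_{<j}).\tag{3.3}$$
By (3.2), for $0\le r<k\le m$,
$$|z_{j,r}|\ge\tfrac12\quad\Longrightarrow\quad|z_{j,k}|\ge2\ \text{ and }\ \operatorname{sgn}z_{j,k}=\operatorname{sgn}z_{j,r}.\tag{3.4}$$
Finally, fix $\eta\in\{0,1\}$ and set
$$f(u)=\sum_{j=1}^d\delta^{j-1}\sum_{r=1}^m\rho(z_{j,r}),\qquad F=I+\nabla f,\qquad K=P_{\mathbb B}+\eta F^{-1}.$$
Step 2 shows that $F$ is invertible. Therefore
$$KFu=P_{\mathbb B}Fu+\eta u.\tag{3.5}$$

**Step 2. The function $f$ is convex and $F$ is $L$-Lipschitz.** Let $x$ move along a line with velocity $h$, and let dots denote derivatives along this line. With $r$ ranging over $1,\dots,m$, put
$$Y_j=\max_r|\dot z_{j,r}|,\qquad Z_j=\max_r|\ddot z_{j,r}|,\qquad a_j=\sum_{r:\,|z_{j,r}|\le1}\dot z_{j,r}^{\,2}.$$
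By (3.4), at most one $r$ satisfies $1/2<|z_{j,r}|<1$. Hence
$$|\dot t_j|\le4RY_j,\qquad\dot t_j^{\,2}\le16R^2a_j,\qquad|\ddot t_j|\le24Ra_j+4RZ_j.$$
Using (3.2), we obtain $|\dot\phi_{j,r}|\le4R\sum_{i<j}Y_i$ and
$$|\ddot\phi_{j,r}|\le\sum_{i<j}|\ddot t_i|+4d\sum_{i<j}\dot t_i^{\,2}\le76\,dR^2\sum_{i<j}(a_i+Z_i).$$
The coefficients of the $\phi_{j,k}$ in (3.3) sum to at most $2M^m$. So (3.1) gives
$$Y_j\le M^m|h_j|+\Lambda\sum_{i<j}Y_i,\qquad Z_j\le\Lambda\sum_{i<j}(a_i+Z_i).$$
Solving these recursions and using $1+\Lambda\le2\Lambda$, we get
$$Y_j\le M^m\sum_{i\le j}(2\Lambda)^{j-i}|h_i|,\qquad Z_j\le\sum_{i<j}(2\Lambda)^{j-i}a_i.\tag{3.6}$$
By (3.1) again, $m\sum_j\delta^{j-1}Z_j\le\frac18\sum_j\delta^{j-1}a_j$. Now
$$\ddot f=\sum_j\delta^{j-1}\sum_r\big(\rho''(z_{j,r})\dot z_{j,r}^{\,2}+\rho'(z_{j,r})\ddot z_{j,r}\big).$$
Since $0\le\rho''\le1$, and $\rho''\ge1/2$ on $[-1,1]$, it follows that
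$$0\le\Big(\frac12-\frac18\Big)\sum_j\delta^{j-1}a_j\le\ddot f\le3m\max_jY_j^2.$$
Thus $f$ is convex and $F$ is a $1$-strongly monotone potential map.

By (3.6), $Y_j\le M^{(m+3)d}\|h\|$. A unit velocity in $u$ corresponds to $\|h\|\le\ell_d^{-1}\le M^{(m+4)(d-1)}$. Hence the Lipschitz constant of $F$ is at most
$$1+3mM^{2(m+3)d+2(m+4)(d-1)}\le M^{18md}\le L.$$
By Lemma 2.1, $K$ is a $2$-Lipschitz potential map. It equals $P_{\mathbb B}$ if $\eta=0$, and it is $(1/L)$-strongly monotone if $\eta=1$.

**Step 3. A level which is off target hides the earlier ones.** Write $v=Fu$. Take $h=e_j$ in (3.6) and use (3.1). This gives
$$\frac{\partial f}{\partial u_j}=8^{j-1}M^m\big(\rho'(z_{j,m})+\vartheta_j\big),\qquad|\vartheta_j|\le\frac1{M-1}+\frac18.\tag{3.7}$$
The first error term comes from the stages $r<m$ of level $j$, and the second from the later levels.

Call the index $j$ *exterior* if $|x_j|\ge1/2$, and *interior* otherwise. If $j$ is exterior, then (3.4) gives $\rho'(z_{j,r})=\operatorname{sgn}x_j$ and $\chi'(z_{j,r})=0$ for all $r\ge1$. The later levels then contribute nothing to $\partial f/\partial u_j$, and
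$$v_j=u_j+8^{j-1}(M+\dots+M^m)\operatorname{sgn}x_j.\tag{3.8}$$
This number does not depend on the secrets. If $j$ is interior, then $|u_j|\le1/2$, and (3.7) yields
$$\Big|\frac{v_j}{8^{j-1}M^m}-\rho'(z_{j,m})\Big|\le\frac3{16}.$$

Consequently, $|v_j|\le\frac32\,8^{j-1}M^m$ for every interior $j$. For any index $i$ with $|z_{i,m}|\ge1/2$, interior or exterior, we have $|v_i|\ge\frac14\,8^{i-1}M^m$. We conclude that
$$|z_{i,m}|\ge\tfrac12,\ \ j<i,\ \ j\text{ interior}\quad\Longrightarrow\quad|v_j|\le\tfrac34|v_i|\ \text{ and }\ |v_j|+1\le|v_i|.\tag{3.9}$$

**Step 4. Location of the solution.** By (3.5) and the symmetry of $\mathbb B$, equation (1.1) reads $(1+\eta)u=P_{\mathbb B}(-Fu)$. This is the optimality condition for minimizing
$$f(u)+\frac{2+\eta}2\|u\|^2\quad\text{over }(1+\eta)^{-1}\mathbb B.$$
So a solution $u^*$ exists and $\|u^*\|\le1$. By (3.7), $\|Fu^*\|\le1+8^dM^m\le L$. Hence $(F,K)\in\mathcal C(d,L)$.

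Choose $x_1,\dots,x_d$ successively so that every $z_{j,m}$ vanishes, and let $\bar u$ be the resulting point. By (3.4), all $|z_{j,r}|<1/2$ at $\bar u$. Thus $|x_j|\le\frac14+\frac1{2M}\le\frac13$, which gives $\|\bar u\|_1\le1/2$. Also $f(\bar u)\le m/4$. Comparing $u^*$ with $\bar u$, we get $f(u^*)\le\frac m4+\frac38\le m$.

It follows that $|z_{1,k}|\le m+1$ at $u^*$ for each $k\ge1$. By (3.3),
$$\Big|u_1^*-\sum_{r=1}^kM^{1-r}s_{1,r}\Big|\le\frac{m+1}{M^k},\qquad1\le k\le m.\tag{3.10}$$

**Step 5. A simulation of the answers.** Fix an uncoupled algorithm making fewer than $N$ queries. By conditioning on its random input, we may assume that it is deterministic. We run it against a simulator which looks at a secret only when it declares that secret *exposed*. Initially no secret is exposed.

Given a query $u$, the simulator treats the levels $j=1,\dots,d$ in order and assigns a number $t_j$ to each. At level $j$ it puts $V=V(t_{<j})$ and treats the stages $r=1,\dots,m$ in order, as follows.

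1. If none of the secrets $s_{j,r}(\mathbf n)$, $\mathbf n\in V$, is exposed, it calls the pair $(j,r)$ *blind*, sets $t_j=(r-1)R$, and leaves level $j$.
2. Otherwise it *reads* $(j,r)$, that is, it exposes all these secrets and computes $z_{j,r}$. If $|z_{j,r}|\ge1/2$, it sets $t_j=(r-1)R+\chi(z_{j,r})$ and leaves level $j$. If not, it goes on to the next stage.
3. If it gets through all $m$ stages without leaving, it sets $t_j=mR$. We then say that the query *passes* level $j$.

Let $i$ be the last level not passed, with $i=1$ if all levels are passed. If level $i$ was left at a blind pair $(i,r)$, the simulator now reads this pair too, without changing any $t_j$. We then say that the query *opens* $(i,r)$.

The simulator next computes $v_i,\dots,v_d$ by the chain rule. The levels before $i$ do not depend on $u_i,\dots,u_d$. So the computation needs only the numbers $\rho'(z_{j,r})$ and $\chi'(z_{j,r})$ for $j\ge i$, and the first derivatives of $\phi_{j,r}$ at $t_{<j}$ for $j>i$. All of these have been read, except at the stages of level $i$ after the stage $r$ where it was left. At those stages the simulator uses $\rho'=\operatorname{sgn}z_{i,r}$ and $\chi'=0$.

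For $j<i$, it uses (3.8) if $j$ is exterior and the value zero if $j$ is interior. With $\tilde v$ the resulting vector, it answers $P_{\mathbb B}\tilde v+\eta u$.

Say that an *accident* occurs if, at some blind pair $(j,r)$ of some query,
$$M\,|z_{j,r-1}-\phi_{j,r}(t_{<j})|<2.$$
Suppose that there is no accident. By (3.4) and induction on $j$, the assigned numbers $t_j$ are the true ones, and $|z_{j,m}|\ge1/2$ at each level not passed. The computed values $v_i,\dots,v_d$ are then correct. By (3.5), (3.9) and Lemma 2.4, the answer equals $KFu$. Thus the simulated and real runs coincide unless an accident occurs.

The simulator's actions depend only on exposed secrets. At any moment, conditionally on its past, the other secrets are therefore independent and uniform. At a blind pair, $z_{j,r-1}$ and $t_{<j}$ are determined by the past. The grid point nearest to $t_{<j}$ carries an unexposed secret whose coefficient in $\phi_{j,r}(t_{<j})$ is at least $2^{1-d}$. So this pair causes an accident with conditional probability at most $2^{d+2}/M$. Each query has at most $d$ blind pairs, whence
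$$\mathbb P(\text{accident})\le\frac{dN2^{d+2}}M=\frac1{64}.\tag{3.11}$$

**Step 6. Counting queries.** This step concerns the simulated run and holds for all values of the secrets. For $1\le j\le d+1$, call two queries *$j$-adjacent* if their numbers $t_i$ differ by less than $2$ for every $i<j$. The connected components of this relation are the *$j$-clusters*. All queries form one $1$-cluster, and each $(j+1)$-cluster lies in a $j$-cluster. We need two observations.

(a) *If a query in a $j$-cluster reads $(j,r)$, then some query in this cluster opens $(j,r)$.* Indeed, take the earliest query of the cluster which reads $(j,r)$. If it does not open this pair, then one of the secrets it reads there was exposed by an earlier query. The two sets $V$ intersect, so these queries are $j$-adjacent. This contradicts the choice of the earliest query.

(b) *Two queries whose numbers $t_j$ differ by at least $R$ lie in different $(j+1)$-clusters.* Indeed, there are fewer than $N$ queries, so $t_j$ varies by less than $2N=R$ on such a cluster.

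**Claim.** A $j$-cluster containing a query which passes all levels $j,\dots,d$ has at least $(m+1)^{d-j+1}$ members.

For $j=d+1$ the claim is trivial. Suppose it holds for $j+1$, and let $q$ pass the levels $j,\dots,d$. Then $q$ reads $(j,1),\dots,(j,m)$. By (a), its $j$-cluster contains, for each $r$, a query $q_r$ which opens $(j,r)$. By definition, $q_r$ passes all levels after $j$ and has $t_j=(r-1)R$. The query $q$ has $t_j=mR$.

By (b), the queries $q_1,\dots,q_m,q$ lie in $m+1$ different $(j+1)$-clusters. Each of these has at least $(m+1)^{d-j}$ members and lies in the $j$-cluster of $q$. This proves the claim.

Now suppose that $s_{1,k}$ is exposed during the run. Then some query reads $(1,1),\dots,(1,k)$. By (a), (b) and the claim, there are $k$ different $2$-clusters with at least $(m+1)^{d-1}$ members each. Therefore *a simulated run with fewer than $k(m+1)^{d-1}$ queries never exposes $s_{1,k}$.*

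**Step 7. The probability of success.** Let $1\le k\le m$, and let the algorithm make fewer than $k(m+1)^{d-1}$ queries. By Step 6, its output $\tilde u$ in the simulated run is a function of the secrets other than $s_{1,k}$.

Suppose that there is no accident and that $\|\hat u-u^*\|\le M^{1-k}/20$. Then $\hat u=\tilde u$, and (3.10) gives
$$\Big|\tilde u_1-\sum_{r=1}^kM^{1-r}s_{1,r}\Big|\le M^{1-k}\Big(\frac1{20}+\frac{m+1}M\Big).$$
Given the other secrets, this confines $s_{1,k}$ to an interval of length $2\big(\frac1{20}+\frac{m+1}M\big)$. The density of $s_{1,k}$ is $2$. Together with (3.11), this yields
$$\mathbb P\Big(\|\hat u-u^*\|\le\frac{M^{1-k}}{20}\Big)\le\frac1{64}+\frac15+\frac{4(m+1)}M<\frac14.$$
Taking $k=1$ proves (i). Taking $k=m$ proves (ii), since $1/L\le M^{1-m}/20$. □

We now turn to separate evaluations. In the remaining results, $L$ is no longer tied to $m$.

**Theorem 3.2.** *Let $L\ge2$ and $0<\varepsilon<1$. There is a deterministic coupled algorithm which, for every pair in $\mathcal C(d,L)$, returns $\hat u$ with $\|\hat u-u^*\|\le\varepsilon$ after $O(d\log(L/\varepsilon))$ evaluations. The implied constant is absolute.*

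*Proof.* Let $A$ be the map (1.2) and $w^*=(u^*,Fu^*)$, so that $\|w^*\|\le2L$. Let $S_0\subset\mathbb R^{2d}$ be the ball of radius $3L$ about the origin. Given $S_k$, let $w_k=(u_k,v_k)$ be its centroid. Stop if $Aw_k=0$, and otherwise put
$$S_{k+1}=\{w\in S_k:\langle Aw_k,w-w_k\rangle\le0\}.$$
Let $\gamma=\varepsilon^2/(40L^9)$. By Lemma 2.2, after $n=O(d\log(L/\varepsilon))$ steps the volume of $S_n$ is less than that of a ball of radius $\gamma$. So there are $k<n$ and $w$ with $\|w-w^*\|\le\gamma$ and $\langle Aw_k,w-w_k\rangle>0$.

The map $A$ is $2L$-Lipschitz and $Aw^*=0$, so $\|Aw_k\|\le10L^2$. By Lemma 2.1,
$$\frac1L\|Kv_k+u^*\|^2\le\langle Aw_k,w_k-w^*\rangle\le10L^2\gamma.$$
Thus one of the points $c_k=-Kv_k$ has residual $\|c_k+KFc_k\|\le2L^2\sqrt{10L^3\gamma}=\varepsilon/L$. Compute all $n$ residuals and return the point with the smallest one. Lemma 2.3 completes the proof. □

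**Corollary 3.1.** *Consider algorithms which reach accuracy $\varepsilon$ with probability at least $1/2$ on every pair in $\mathcal C(d,L)$, where $d\ge2$.*

(i) *For $L=2^{126d^2}$ and $\varepsilon=1/20$, an uncoupled algorithm needs at least $2^{d-1}$ evaluations. For a coupled algorithm, $O(d^3)$ suffice.*

(ii) *For fixed $d$, large $L$ and $\varepsilon=1/L$, an uncoupled algorithm needs at least $c_d(\log L/\log\log L)^d$ evaluations, where $c_d>0$. For a coupled algorithm, $O(d\log L)$ suffice.*

*Proof.* The upper bounds follow from Theorem 3.2. For (i), apply Theorem 3.1(i) with $m=1$. For (ii), apply Theorem 3.1(ii) with $m=\lfloor\log L/(126d^2\log\log L)\rfloor$, noting that $(m+1)^{126md^2}\le L$ for large $L$. □

**Remark 3.1.** A large Lipschitz constant is unavoidable in Corollary 3.1(i). For potential maps, the Mann iteration
$$(1+\tau)u_{n+1}=u_n-\tau KFu_n,\qquad u_0=0,\qquad\tau=2/L^2,$$
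is a generalized conditional gradient method (see [1]), and a standard argument gives its rate. Write $F=\nabla\varphi$ and put
$$p_n=Fu_n-Fu^*,\qquad q_n=KFu_n+u^*,\qquad D_n=\varphi(u_n)-\varphi(u^*)-\langle Fu^*,u_n-u^*\rangle.$$
Lemma 2.1 gives $\langle p_n,q_n\rangle\ge\|q_n\|^2/L$, and so $\langle p_{n+1},q_n\rangle\ge-L\|p_{n+1}-p_n\|^2/4$. Therefore
$$D_n\ge D_{n+1}+\tau\langle p_{n+1},u_{n+1}-u^*+q_n\rangle+\frac{\|p_{n+1}-p_n\|^2}{2L}\ge(1+\tau)D_{n+1}.$$
Since $D_0\le L/2$ and $\|q_n\|^2\le2L^3D_n$, the point $-KFu_n$ has accuracy $\varepsilon$ after $O(L^2\log(L/\varepsilon))$ queries. A lower bound of $2^{d-1}$ at accuracy $1/20$ therefore requires $\log L$ to grow at least linearly in $d$.

## 4. Examples

We give a consequence of the construction for convex minimization, and an example of what can happen for maps that are not potential.

**Example 4.1.** Let $\varphi$ be a $1$-strongly convex function on $\mathbb R^d$ with a $2^{126d^2}$-Lipschitz gradient and with minimizer in the unit ball. Suppose that a query at $u$ returns the indices and exact values of those partial derivatives whose modulus exceeds $\frac34\|\nabla\varphi(u)\|_\infty$. This determines the coordinate chosen by greedy coordinate descent and the vertex chosen by the Frank–Wolfe method on $\mathbb B$.

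In the worst case, $2^{d-1}$ such queries are needed to locate the minimizer within $1/20$ with probability $1/2$. To see this, take $m=1$ and $\varphi=f+\frac12\|\cdot\|^2$, with $f$ as in Step 1. Comparison with $\bar u$ gives $\min\varphi\le3/8$, so the minimizer lies in the unit ball and satisfies (3.10). By (3.9), in the absence of an accident, no coordinate that the simulator replaces by zero is reported. Steps 5–7 therefore apply to these queries as well.

**Example 4.2.** Let $\mathcal H$ be the real space $\ell^2(\mathbb Z)$, and let $Ue_n=e_{n+1}$. Let $S$ be the convolution operator with symbol $(e^{i\theta}-1)^{1/2}$, using the principal square root. The symbol is bounded, has nonnegative real part, and is conjugate-symmetric almost everywhere. So $S$ is a bounded monotone operator on $\mathcal H$ with $S^2=U-I$.

Put $F=S$ and $Kv=Sv-e_0$. Then $u+KFu=Uu-e_0$, and the only solution is $e_{-1}$. The closed span of $\{e_n:n\ge0\}$ is invariant under $KF$ and orthogonal to $e_{-1}$.

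Consider any iteration which starts at $0$ and forms linear combinations of earlier iterates and their images under $KF$. It stays in this subspace, so it cannot converge to the solution, even weakly. This covers uncoupled Mann iterations with any number of inertial terms. The coupled scheme of [17] converges strongly for the same maps.

## 5. Conclusion

Separate evaluation of $K$ and $F$, as in (1.3), can give exponentially more than evaluation of their composition. For strongly monotone potential maps on $\mathbb R^d$ with Lipschitz constant $2^{126d^2}$, it reduces the worst-case number of evaluations from at least $2^{d-1}$ to $O(d^3)$.

Three matters are not settled here. We do not know whether the exponential bound already holds with $L=2^{O(d)}$. We have no uncoupled algorithm matching Corollary 3.1(ii) in fixed dimension. Finally, both maps in Theorem 3.1 are nonlinear, so it makes no claim about integral equations with a linear kernel operator.
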